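\documentclass[runningheads]{llncs}

\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\begin{document}
\title{A short counting proof for the $O(Cn)$ algorithm for the Tool Loading Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short counting proof for the Tool Loading Problem}
\institute{}
\maketitle

\begin{abstract}
In the Tool Loading Problem (TLP), $n$ jobs are processed in a given order on a machine whose magazine holds $C$ of the $m>C$ tools. Each job needs at most $C$ tools, and the total number of tool switches is to be minimized. Cherniavskii and Goldengorin \cite{CG} showed that their Greedy Pipe Construction Algorithm (GPCA), followed by their filling procedure ToFullMag, solves the TLP in time $O(Cn)$. We give a short self-contained proof of this result, valid for every way of breaking ties. Its main step is to count the distinct tools needed since the magazine was last full. One chain of three inequalities then gives the optimality of the algorithm together with the formula relating switches to pipes. No exchange argument, linear program or earlier optimality theorem is used.
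\end{abstract}

\section{Introduction}\label{sec:intro}

A conveyor that packs advertising brochures must stop whenever the next postal code calls for a brochure that is not in its magazine. In this application, described in \cite{CG}, there are thousands of brochures (tools) and postal codes (jobs), but at most $32$ magazine slots. For a fixed order of the jobs, choosing the contents of the magazine so as to make the fewest switches is the Tool Loading Problem (TLP). With $m$ tools, $n$ jobs and capacity $C$, the Keep Tool Needed Soonest (KTNS) algorithm of Tang, Denardo \cite{TD} solves it in time $O(mn)$. Cherniavskii, Goldengorin \cite{CG} reduced this to $O(Cn)$; see also the later article by Qiu et al.\ \cite{Qiu}. Their Greedy Pipe Construction Algorithm (GPCA) keeps a tool in the magazine between two consecutive uses whenever there is room. Such a stay is called a \emph{pipe}.

The purpose of this paper is to simplify the proof that this algorithm is optimal. The proof in \cite{CG} has six lemmas and two stages. First, a decomposition of a graph into four types of paths shows that minimizing switches amounts to maximizing pipes. Second, an analysis of minimal improving exchanges shows that GPCA maximizes pipes. Both stages have earlier counterparts. Crama et al.\ \cite{Crama} reduce the TLP to packing the gaps between uses of tools, and then apply the theory of greedy matrices \cite{HKS}. The packing of intervals under capacities is also treated by Carlisle, Lloyd \cite{CL} and Adamy et al.\ \cite{Adamy}. With one tool per job the TLP is the paging problem of Belady \cite{Belady}, and GPCA is essentially the form of his algorithm that Jain, Lin \cite{JL} call OPTgen. For short optimality proofs in paging see Lee et al.\ \cite{Lee} and the references there.

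Our starting point is a known lower bound: a window of consecutive jobs that needs $u$ distinct tools forces at least $u-C$ switches. Laporte et al.\ \cite{Laporte} use it in branch and bound. Theorem 2.3 of \cite{Ren} shows, in a more general model with prefetching, that a rule of KTNS type attains the best sum of such bounds. That proof unrolls a recurrence over all windows, and it does not concern GPCA.

What we add is that GPCA itself points to a tight window, namely the one beginning at its last full state. In this window we count the uses of tools at which no pipe ends. This compares GPCA directly with an arbitrary solution, which is never normalized or modified. The reduction from switches to pipes is then no longer a separate stage, and comes out as a by-product. The algorithms and the three theorems below are those of \cite{CG}, and the analysis of the running time follows theirs. Our contribution is the proof of Theorems~\ref{thm:1} and~\ref{thm:2}.

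Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:gpca} presents the algorithms, the theorems, an example and the running time. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs of Theorems~\ref{thm:1} and~\ref{thm:2}.

\section{Problem formulation}\label{sec:problem}

The job processed at moment $i\in\{1,\dots,n\}$ needs the set of tools $T_i$. Throughout the paper, as in \cite{CG},
\[
T=\bigcup_{i=1}^n T_i=\{1,\dots,m\},\qquad |T_i|\le C<m .
\]
A magazine \emph{state} is a set of at most $C$ tools. It is \emph{full} if it has exactly $C$ tools. Let $\boldsymbol{M}$ be the set of sequences $M=(M_1,\dots,M_n)$ of full states with $T_i\subseteq M_i$ for all $i$. The TLP asks for a sequence $M\in\boldsymbol{M}$ minimizing
\[
\mathit{switches}(M)=\sum_{i=2}^{n}|M_i\setminus M_{i-1}| .
\]

A \emph{request} at moment $i$ is a pair $(t,i)$ with $t\in T_i$. The number of requests is $N=\sum_{i=1}^n|T_i|$. Two consecutive requests $(t,s)$ and $(t,e)$, $s<e$, for the same tool define a \emph{pipe} $\pi_{s,e}^t$. This pipe \emph{ends in} the request $(t,e)$ and \emph{passes through} the moments $i$ with $s<i<e$, of which there may be none. For $M\in\boldsymbol{M}$, let $\mathscr{P}(M)$ be the set of pipes $\pi_{s,e}^t$ such that $t\in M_i$ whenever $s<i<e$.

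A set $P$ of pipes \emph{misses} a request if no pipe of $P$ ends in it. Distinct pipes end in distinct requests, so $P$ misses exactly $N-|P|$ requests.

\section{GPCA policy}\label{sec:gpca}

GPCA (Algorithm~\ref{alg:gpca}) examines the pipes in order of their ending moments and builds each one that fits. We call the $e$-th iteration of its outer loop \emph{round $e$}. The resulting states need not be full. ToFullMag (Algorithm~\ref{alg:fill}) completes them by copying tools from neighbouring states, in a forward pass and then a backward pass.

\begin{algorithm}[ht]
\DontPrintSemicolon
$Q:=\varnothing$; $L_i:=T_i$ for $i=1,\dots,n$\;
\For{$e=1,\dots,n$}{
  \ForEach{pipe $\pi_{s,e}^t$ with ending moment $e$, in any order,}{
    \If{$|L_i|<C$ whenever $s<i<e$}{
      build the pipe: add $t$ to $L_{s+1},\dots,L_{e-1}$ and add $\pi_{s,e}^t$ to $Q$\;
    }
  }
}
\Return $Q$ and $L=(L_1,\dots,L_n)$\;
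\caption{GPCA}\label{alg:gpca}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$(i,j)=(1,2),\dots,(n-1,n),\ (n,n-1),\dots,(2,1)$}{
  \While{$|L_j|<C$ and $L_i\not\subseteq L_j$}{
    add any tool of $L_i\setminus L_j$ to $L_j$\;
  }
}
\Return $(L_1,\dots,L_n)$\;
\caption{ToFullMag}\label{alg:fill}
\end{algorithm}

Theorem~\ref{thm:1} expresses the least number of switches through the greatest number of pipes.

\begin{theorem}\label{thm:1}
For every instance $T_1,\dots,T_n$, $C$ of the TLP,
\[
\min_{M\in\boldsymbol{M}}\mathit{switches}(M)=\sum_{i=1}^n|T_i|-C-\max_{M\in\boldsymbol{M}}|\mathscr{P}(M)| .
\]
\end{theorem}

Theorem~\ref{thm:2} says that GPCA finds the optimal value and that ToFullMag turns its output into an optimal solution.

\begin{theorem}\label{thm:2}
Let $Q$, $L$ be the output of GPCA on an instance of the TLP, and let $M^*=\mathit{ToFullMag}(L)$. Whatever choices the two algorithms make,
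\begin{enumerate}
\item $\min\{\mathit{switches}(M):M\in\boldsymbol{M}\}=\sum_{i=1}^n|T_i|-C-|Q|$;
\item $M^*\in\operatorname{argmin}\{\mathit{switches}(M):M\in\boldsymbol{M}\}$.
\end{enumerate}
\end{theorem}

\begin{example}
Take the instance from \cite{CG} with $C=4$ and
\[
(T_1,\dots,T_5)=(\{1,2\},\{2,3\},\{4,5,6\},\{1,4,6,7\},\{3,4,6\}).
\]
GPCA builds six of the seven pipes, rejecting only $\pi_{2,5}^3$. Thus $Q$ misses $14-6=8$ requests, and Theorem~\ref{thm:2} gives $8-4=4$ switches.

To see why every $\mathscr{P}(M)$ misses at least eight requests, go backwards. After round $5$, the last full state before moment $5$ is $L_4$. Jobs $4$ and $5$ need five tools, which forces a miss at moment $5$. After round $4$, the last full state before moment $4$ is $L_3=\{1,4,5,6\}$. Jobs $3$ and $4$ need five tools, which forces a miss at moment $4$. After round $3$, no state before moment $3$ is full. Jobs $1,2,3$ need six tools, and the first request for each is missed. The total is $1+1+6=8$.
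\end{example}

\begin{algorithm}[ht]
\DontPrintSemicolon
$q:=0$; $f:=0$; $\mathit{last}[t]:=-1$ for $t\in T$; $L_i:=T_i$ for $i=1,\dots,n$\;
\For{$e=1,\dots,n$}{
  \For{$t\in T_e$}{
    \If{$\mathit{last}[t]\ge f$}{
      $q:=q+1$\;
      \For{$i=\mathit{last}[t]+1,\dots,e-1$}{
        append $t$ to $L_i$\;
        \lIf{$|L_i|=C$}{$f:=i$}
      }
    }
    $\mathit{last}[t]:=e$\;
  }
  \lIf{$|L_e|=C$}{$f:=e$}
}
\Return $q$ and $L$\;
\caption{GPCA implementation}\label{alg:impl}
\end{algorithm}

We turn to the running time. States are stored as lists together with their sizes. Whenever Algorithm~\ref{alg:impl} tests a tool $t$ in round $e$, the entry $\mathit{last}[t]$ is the moment of the previous request for $t$ (or $-1$ if there is none), and $f$ is the last moment before $e$ with a full state (or $0$ if there is none). The updates preserve this meaning of $f$, because a pipe that is built changes only states after $f$, in increasing order. So $\mathit{last}[t]\ge f$ holds exactly when some pipe ends in $(t,e)$ and passes through no full state. Hence Algorithm~\ref{alg:impl} executes GPCA, with $q=|Q|$.

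Since $m\le N\le Cn$, the initialization and the $N$ tests take time $O(Cn)$. The pipes of one tool pass through disjoint sets of moments, at which that tool is not needed. So every append puts a new tool into an empty slot, and there are at most $Cn$ appends.

For ToFullMag, initialize one Boolean array indexed by the tools. In step $(i,j)$, mark the tools of $L_j$, scan $L_i$ and copy its unmarked tools while there is room, and clear the marks. Each of the $2(n-1)$ steps takes time $O(C)$. Together with Theorem~\ref{thm:2}, this proves the following.

\begin{theorem}\label{thm:3}
The optimal value and an optimal solution of the TLP can be computed in time $O(Cn)$.
\end{theorem}

\section{Conclusions}\label{sec:concl}

The last full state, which is stored in \cite{CG} to make GPCA fast, also explains why GPCA is optimal. Every tool in that state is needed by the current moment, and no tool has had to be reloaded since. No other solution can therefore do better on this window, and induction handles the earlier moments. The argument counts tools, so it relies on all switches having the same cost and on each tool occupying one slot, as they do in the TLP.

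\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}

Fix any execution of GPCA and ToFullMag, producing $Q$ and $M^*$.

\begin{lemma}\label{lem:window}
$|\mathscr{P}(M)|\le|Q|$ for every $M\in\boldsymbol{M}$.
\end{lemma}

\begin{proof}
We show by strong induction on $e$ that $Q$ misses no more requests at moments up to $e$ than $\mathscr{P}(M)$ does. The case $e=0$ is trivial, and the case $e=n$ is the lemma.

Let $e\ge1$, and consider the states $L_i$ as they are at the end of round $e$. Let $f$ be the last moment before $e$ for which $L_f$ is full. If there is none, take $f=0$, with $T_0=L_0=M_0=\varnothing$. In both cases $|L_f|=|M_f|$. Put $U=T_f\cup\dots\cup T_e$. A tool of $L_f\setminus T_f$ was added by a pipe with ending moment in $(f,e]$, so $L_f\subseteq U$. Hence
\begin{equation}\label{eq:window}
|U\setminus L_f|=|U|-|L_f|=|U|-|M_f|\le|U\setminus M_f| .
\end{equation}
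For $t\in U$, let $r(t)$ be the first request for $t$ in the window $[f,e]$.

\emph{In $(f,e]$, the set $\mathscr{P}(M)$ misses at least $|U\setminus M_f|$ requests.}
Let $t\in U\setminus M_f$. Then $t\notin T_f$, so $r(t)$ lies in $(f,e]$. A pipe ending in $r(t)$ must pass through $f$, so it is not in $\mathscr{P}(M)$. Thus $r(t)$ is missed.

\emph{In $(f,e]$, the set $Q$ misses at most $|U\setminus L_f|$ requests.}
The states $L_{f+1},\dots,L_{e-1}$ are still not full, and states only grow, so every pipe with both ends in $[f,e]$ has been built. Therefore a missed request in $(f,e]$ is $r(t)$ for some $t\in U\setminus T_f$. Moreover $t\notin L_f$, since otherwise the pipe that added $t$ to $L_f$ would end in $r(t)$.

By \eqref{eq:window}, $Q$ misses no more requests in $(f,e]$ than $\mathscr{P}(M)$ does. The induction hypothesis covers the moments up to $f$. \qed
\end{proof}

A \emph{run} in a sequence of states is a tool together with a maximal interval of moments during which it is in the magazine. Counting runs by their first moments shows that every $M\in\boldsymbol{M}$ has exactly $C+\mathit{switches}(M)$ runs.

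\begin{lemma}\label{lem:fill}
$M^*\in\boldsymbol{M}$ and $C+\mathit{switches}(M^*)\le N-|Q|$.
\end{lemma}

\begin{proof}
Both algorithms maintain $T_i\subseteq L_i$ and $|L_i|\le C$. After step $(i,j)$ of ToFullMag, $L_j$ is full or contains $L_i$; in particular, $L_j$ is full if $L_i$ is. By induction on $j$, the forward pass leaves each $L_j$ full or containing $T_1\cup\dots\cup T_j$. Since $m>C$, it leaves $L_n$ full, and the backward pass then makes every state full. So $M^*\in\boldsymbol{M}$.

In the output $L$ of GPCA, every run begins with a request missed by $Q$. Indeed, if $t\in L_i$ and $(t,i)$ is not such a request, then a built pipe of $t$ passes through $i$ or ends in $(t,i)$, and so $t\in L_{i-1}$. Thus $L$ has at most $N-|Q|$ runs. Copying a tool from a neighbouring state extends a run or joins two runs, so $M^*$ also has at most $N-|Q|$ runs. \qed
\end{proof}

Theorem~\ref{thm:1} now follows.

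\begin{proof}
Let $M\in\boldsymbol{M}$. Every request lies in a run of $M$, and only the first request of a run can be missed by $\mathscr{P}(M)$. Hence $N-|\mathscr{P}(M)|\le C+\mathit{switches}(M)$. With Lemmas~\ref{lem:fill} and~\ref{lem:window} this gives
\begin{equation}\label{eq:chain}
C+\mathit{switches}(M^*)\le N-|Q|\le N-|\mathscr{P}(M)|\le C+\mathit{switches}(M).
\end{equation}
For $M=M^*$ all four terms are equal. As \eqref{eq:chain} holds for every $M\in\boldsymbol{M}$, we obtain
\begin{equation}\label{eq:opt}
\begin{aligned}
\max_{M\in\boldsymbol{M}}|\mathscr{P}(M)|&=|\mathscr{P}(M^*)|=|Q|,\\
\min_{M\in\boldsymbol{M}}\mathit{switches}(M)&=\mathit{switches}(M^*)=N-C-|Q|.
\end{aligned}
\end{equation}
Substituting the first line into the second proves the theorem. \qed
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
The execution fixed above was arbitrary, and $M^*\in\boldsymbol{M}$ by Lemma~\ref{lem:fill}. Both statements are contained in the second line of \eqref{eq:opt}. \qed
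\end{proof}

\end{document}
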